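\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\xmax}{x_{\mathsf{max}}}
\newcommand{\bmax}{b_{\mathsf{max}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Regret Analysis of Thompson Sampling\\
for Sparse Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Chakraborty, Roy
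and Tewari for Thompson sampling in high-dimensional sparse linear contextual
bandits. The algorithm and its tuning are unchanged, all margin exponents are
covered, and the burn-in remains linear in the sparsity. The posterior is
controlled by one exponential moment, with no bound on the size of the sampled
model. The design is controlled by a union bound over averages of signed
coordinate vectors, with no sparse eigenvalues or covering estimates. The
argument also improves the dependence on the number of arms and needs
anti-concentration at one scale only.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a contextual bandit, a learner repeatedly sees a feature vector for each of
several actions, picks one action, and observes only its reward. When the mean
reward is linear in $d$ features, both optimistic algorithms \citep{APS11} and
Thompson sampling \citep{AG13} have regret bounds polynomial in $d$. Such bounds
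say nothing once $d$ exceeds the horizon $T$.

If only $s^*$ features matter and the contexts are sufficiently diverse, the
dependence on $d$ can be made polylogarithmic. For policies built on the Lasso,
see \citet{BB20}, \citet{LYN21} and \citet{LHO25}. For Thompson sampling this was
shown by \citet{CRT22}, henceforth CRT, using the prior of \citet{CSV15}. Their
proof bounds the largest and smallest sparse eigenvalues of the design by net
arguments and converts these bounds into a compatibility condition. It then
controls the posterior in three stages: model size, prediction error, and
estimation error.

This paper proves their main theorem (CRT, Theorem 2) without those intermediate
results. Our contributions are as follows.
\begin{enumerate}
\itemsep0em
\item We prove posterior contraction in one stage. The algorithm's Laplace
parameter exceeds the noise level by a fixed factor. This makes the posterior
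density decay exponentially in the $\ell_1$ error on every model, whatever its
size, and it suffices to integrate.
\item We obtain the one property of the design that we need from Hoeffding's
inequality. Maurey's sampling argument evaluates the design at only finitely
many sparse vectors, so no bound uniform over all sparse vectors is required.
\item The resulting regret bound is sharper and holds under weaker assumptions.
The weakening matters, because the anti-concentration condition as printed in
CRT cannot be satisfied (Remark~\ref{rem:scale}).
\end{enumerate}

Section~\ref{sec:problem} describes the model and the prior.
Section~\ref{sec:main} states the results, deduces the bound of CRT, and
identifies what is borrowed from earlier work. The two appendices contain the
complete proofs.

\medskip
\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_d$ for the
standard basis of $\R^d$. A vector $v$ has $\norm{v}_0$ nonzero entries, and
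$v_S$ is its restriction to $S\subseteq[d]$. Unless stated otherwise, the constant
in $\lesssim$ depends only on the prior constants $A_1,\dots,A_4$ in
\eqref{eq:prior}. Numbered references to CRT follow their arXiv version of
November 2022.

\section{Problem Formulation}\label{sec:problem}

There are $K\ge2$ arms. In round $t\in[T]$ the learner sees contexts
$x_i(t)\in\R^d$ with laws $\cP_i$, $i\in[K]$. The tuples $(x_i(t))_{i\in[K]}$ are
independent across rounds, and may have any dependence within a round. The
learner chooses an arm $a_t$ and receives
\[
r(t)=x_{a_t}(t)^\top\beta^*+\epsilon(t).
\]
With $a_t^*$ a maximizer of $x_i(t)^\top\beta^*$, the regret is
\[
R(T)=\sum_{t=1}^T\Delta(t),\qquad
\Delta(t)=\bigl(x_{a_t^*}(t)-x_{a_t}(t)\bigr)^\top\beta^* .
\]
Let $X_n\in\R^{n\times d}$ have rows $x_{a_\tau}(\tau)^\top$, $\tau\in[n]$, and let
$\br_n=(r(1),\dots,r(n))^\top$. The support of $\beta^*$ is $S^*$, and
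$s^*=|S^*|\ge1$.

\subsection{Assumptions}

\begin{assumption}[Contexts]\label{as:x}
There are $\xmax,\vartheta,\xi>0$ such that the following hold for every
$i\in[K]$ and $x\sim\cP_i$.
\begin{enumerate}[label=(\alph*)]
\itemsep0em
\item $\norm{x}_\infty\le\xmax$ almost surely.
\item $\E e^{\theta u^\top x}\le e^{\vartheta^2\theta^2/2}$ whenever $\theta\in\R$
and $\norm{u}_2=1$.
\item $\pr\bigl((u^\top x)^2\le\frac1{2K\xi}\bigr)\le\frac1{2K}$ whenever
$\norm{u}_2=1$ and $\norm{u}_0\le m$, where
\[
m=\lceil 800K\xi Ds^*\rceil,\qquad D=\min\{\xmax^2,\ 8\vartheta^2\log K\}.
\]
\end{enumerate}
\end{assumption}

Parts (a) and (b) are those of CRT. In place of (c), they assume
\begin{equation}\label{eq:allscales}
\pr\bigl((u^\top x)^2\le h\bigr)\le\xi h
\quad\text{for all $h>0$ and all unit $u$ with $\norm{u}_0\le Cs^*$,}
\end{equation}
of which we keep only the case $h=1/(2K\xi)$. They also assume an upper bound
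$\phi_u$ on the sparse eigenvalues of $\E xx^\top$, which we do not need. The next
two assumptions are the same as theirs.

\begin{assumption}[Parameter and margin]\label{as:beta}
We have $\norm{\beta^*}_1\le\bmax$. There are $A,\Delta_*>0$ and
$\omega\in[0,\infty]$ such that, for every $t\in[T]$, the gap
$g_t=x_{a_t^*}(t)^\top\beta^*-\max_{i\ne a_t^*}x_i(t)^\top\beta^*$ satisfies
\[
\pr(g_t\le h)\le(h/\Delta_*)^\omega
\qquad\text{for } A\sqrt{(\log d)/T}\le h\le\Delta_* .
\]
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The variables $\epsilon(t)$ are independent of one another, of the contexts, and
of the learner's internal randomness. They satisfy
$\E e^{\theta\epsilon(t)}\le e^{\sigma^2\theta^2/2}$ for all $\theta\in\R$.
\end{assumption}

\subsection{Thompson Sampling and Prior}

The prior $\Pi_\lambda$ of \citet{CSV15} draws a size $k\in\{0,\dots,d\}$ from a
distribution $\pi_d$, and then a uniformly random support of that size. On the
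support, the coordinates are independent with density
$\frac{\lambda}{2\sigma}e^{-\lambda|\beta_j|/\sigma}$. For some constants
$A_1,\dots,A_4>0$,
\begin{equation}\label{eq:prior}
A_1d^{-A_3}\pi_d(k-1)\le\pi_d(k)\le A_2d^{-A_4}\pi_d(k-1),\qquad k\in[d].
\end{equation}
Whatever the true noise distribution, Thompson sampling draws from the posterior
\[
\Pi_\lambda(d\beta\mid X,\br)\propto
\exp\Bigl(-\frac{\norm{\br-X\beta}_2^2}{2\sigma^2}\Bigr)\,\Pi_\lambda(d\beta).
\]

\section{Main Results}\label{sec:main}

\subsection{Posterior contraction}

The first result is deterministic, so it applies directly to adaptively
collected data.

\begin{theorem}\label{thm:post}
Let $d\ge2$, let $X\in[-\xmax,\xmax]^{n\times d}$ and $\br=X\beta^*+\epsilon$, and let
$\lambda\ge\xmax\sqrt n$. Suppose that, for some $\rho>0$,
\begin{align}
\norm{X^\top\epsilon}_\infty&\le\tfrac35\sigma\lambda,\label{eq:noise}\\
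\norm{v_{S^*}}_1&\le\rho\norm{Xv}_2+\tfrac1{10}\norm{v}_1
\quad\text{for all }v\in\R^d.\label{eq:design}
\end{align}
Then, for a constant $\alpha>0$ depending only on $A_1,\dots,A_4$,
\[
\int\exp\Bigl(\frac{\lambda\norm{\beta-\beta^*}_1}{10\sigma}\Bigr)\,
\Pi_\lambda(d\beta\mid X,\br)\le d^{\alpha s^*}e^{2\lambda^2\rho^2}.
\]
\end{theorem}

Condition \eqref{eq:design} is a form of the robust null space property
\citep[Chapter 4]{FR13}. The proof is in Appendix~\ref{app:post}.

\subsection{Algorithm and regret bound}

The algorithm is Algorithm 1 of CRT. It chooses $a_1$ uniformly. In each round
$t\ge2$ it takes any
\[
\lambda_t\in\bigl[\tfrac53\bar\lambda_t,\,2\bar\lambda_t\bigr],\qquad
\bar\lambda_t=\xmax\sqrt{2t\log(dt)},
\]
draws $\tilde\beta_t\sim\Pi_{\lambda_t}(\cdot\mid X_{t-1},\br_{t-1})$, and plays an
arm $a_t$ that maximizes $x_i(t)^\top\tilde\beta_t$.

\begin{theorem}\label{thm:regret}
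Suppose Assumptions \ref{as:x}--\ref{as:noise} hold and $d\ge T$. Put
$\Gamma=\max\{\sigma\xmax^2\xi Ks^*,\,A\}$. Then
\[
\E R(T)\lesssim\bmax\xmax\,m\log(2d)+J_\omega,
\]
where
\[
J_\omega=
\begin{cases}
\dfrac{1}{1-\omega}\,
\dfrac{\Gamma^{1+\omega}(\log d)^{\frac{1+\omega}2}\,T^{\frac{1-\omega}2}}
{\Delta_*^\omega}, &\omega\in[0,1),\\[2.5ex]
\dfrac{\Gamma^2\log d\,\log T}{\Delta_*}, &\omega=1,\\[2.5ex]
\dfrac{\omega}{\omega-1}\,\dfrac{\Gamma^2\log d}{\Delta_*},
&\omega\in(1,\infty),\\[2.5ex]
\dfrac{\Gamma^2\log d}{\Delta_*}, &\omega=\infty.
\end{cases}
\]
\end{theorem}

\paragraph{Discussion: deducing the theorem of CRT.}
CRT assume \eqref{eq:allscales} with $C>2$ a sufficiently large multiple of
$\phi_u\vartheta^2\xi K\log K$ (see their Proposition 2). They conclude that
$\E R(T)\lesssim I_b+I_\omega$. Here
\[
I_b=\frac{\bmax\xmax\,\phi_u\vartheta^2\xi K\log K}{\min\{\kappa^2,\log K\}}\,
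s^*\log(Kd)
\]
for a certain $\kappa\le1/2$. Up to a factor depending only on $\omega$, their
$I_\omega$ is $J_\omega$ with $\Gamma$ replaced by $\Phi s^*$, and with $\log d$
replaced by $\log d+\log T$ when $\omega\ge1$, where
\[
\Phi=\sigma\xmax^2\xi K\,\bigl(2+40A_4^{-1}+C_0K\xi\xmax^2A_4^{-1}\bigr)
\]
and $C_0$ is a universal constant.

Their statement leaves three conventions implicit, and we read it with the same
ones. First, its constants may depend on $A_1,\dots,A_4$ and $\omega$. Second,
$\phi_u\gtrsim1$, which is needed for the choice
$\delta=c_7\vartheta^2\phi_u\log K$ in the proof of their Proposition 1. This fixes
a unit of scale: replacing $(x,\beta^*)$ by $(cx,\beta^*/c)$ preserves the regret
and $I_\omega$, but multiplies $C$ and $I_b$ by $c^2$. Third, $A\lesssim\Phi s^*$,
since they apply the margin condition at $h$ of order
$\Phi s^*\sqrt{(\log d)/T}$. Theorem~\ref{thm:regret} itself uses neither of the
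last two conventions.

For such a $C$ we have
\[
m\le6400\,\vartheta^2\xi K(\log K)s^*+1\le Cs^*/2+1\le Cs^*.
\]
Hence \eqref{eq:allscales} implies Assumption~\ref{as:x}(c), and
$\bmax\xmax m\log(2d)\lesssim I_b$. Also $\Gamma\lesssim\Phi s^*$, so
$J_\omega\lesssim I_\omega$. This gives their theorem for every $\omega\in[0,\infty]$.
In our bound, the quadratic dependence of $\Phi$ on $K\xi\xmax^2$ has become
linear.

\paragraph{Sketch of the proof of Theorem~\ref{thm:regret}.}
Appendix~\ref{app:regret} proceeds in three parts.
\begin{enumerate}[label=(\roman*)]
\itemsep0em
\item After $O(m\log(2d))$ rounds of any policy, the design satisfies
\eqref{eq:design} with high probability.
\item Theorem~\ref{thm:post} and Markov's inequality then bound
$\norm{\tilde\beta_t-\beta^*}_1$.
\item The margin condition turns this bound into a regret bound.
\end{enumerate}

\subsection{Comparison with existing literature}

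The proof of Theorem~\ref{thm:post} takes two ideas from \citet{CSV15}. One is
to bound the normalizing constant using only the true support. The other is a
Lasso-type bound on the integrand. An inequality like \eqref{eq:upper} below
appears in Appendix C of CRT, who follow Castillo et al.\ in using it to bound
the model size. Our observation is that it already gives the $\ell_1$ rate. This
removes the later stages, along with the sparse eigenvalue conditions that they
require. The shortcut relies on $\lambda$ exceeding the noise level, as it does
in this algorithm, and does not cover the small values of $\lambda$ that
Castillo et al.\ also allow. \citet{DGP18} prove related concentration results,
by a different method, for a tempered posterior under a pure Laplace prior.

For part (i), the closest work is that of \citet{Oli13} and
\citet[Lemma 2.7]{LM17}. They use Maurey's empirical method \citep{Pis81} to
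extend a lower bound from sparse vectors to arbitrary vectors, and the
computation \eqref{eq:maurey} below is theirs. Lecu\'e and Mendelson first
establish the bound for all sparse vectors by VC theory. CRT establish it by
nets and an upper sparse eigenvalue bound, and then cite Oliveira's lemma. We
omit this step and take the union bound directly over the possible values of
Maurey's sample. The common alternative of comparing Gram matrices entrywise,
as in \citet{BB20}, costs a burn-in quadratic in $s^*$ and would not recover
$I_b$.

Removing adaptivity by taking a minimum or maximum over the arms is taken from
CRT. The noise bound in part (ii) is standard \citep{BB20}. Part (iii) is the
usual margin argument, as in \citet{LYN21} and CRT.

\begin{remark}\label{rem:scale}
For $d\ge2$, no bounded distribution satisfies \eqref{eq:allscales} at every
scale. Let $u$ be uniform on the unit circle spanned by $e_1,e_2$, independently
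of $x$. Given $x$, we have $u^\top x=\ell\cos\theta$ with $\theta$ uniform and
$0\le\ell\le\sqrt2\,\xmax$. Averaging \eqref{eq:allscales} over $u$ therefore gives
$\xi h\ge\sqrt{2h}/(\pi\xmax)$ for $h\le2\xmax^2$, which fails as $h\to0$. So the
printed theorem, taken literally, is vacuous. Our proof makes no use of this,
and Assumption~\ref{as:x} can be satisfied in every dimension. For example, the
uniform law on $[-1,1]^d$ satisfies it with $\xmax=\vartheta=1$ and $\xi=4K$,
because its one-dimensional marginals have density at most $1/\sqrt2$
\citep{Ball86}.
\end{remark}

\section{Conclusion}

The regret guarantee for sparse Thompson sampling rests on two properties of
the data, \eqref{eq:noise} and \eqref{eq:design}. Each follows from scalar tail
bounds and a finite union bound, and the sampled parameter never has to be shown
to be sparse. Like the theorem of CRT, our result concerns the exact posterior
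with $\lambda_t$ of order $\xmax\sqrt{t\log d}$. It does not cover the variational
approximation or the smaller values of $\lambda_t$ used in their experiments.

\begin{appendices}

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

In both appendices we write $s$ for $s^*$.

\subsection{Proof of part (i)}

\begin{proposition}\label{prop:design}
Let Assumption~\ref{as:x} hold and let $n\ge16m\log(2d)$. Under any policy, with
probability at least $1-1/d$, the matrix $X=X_n$ satisfies \eqref{eq:design} with
$\rho^2=8K\xi s/n$.
\end{proposition}

\begin{proof}
Let $\cZ$ be the set of averages of $m$ vectors from $\{\pm e_1,\dots,\pm e_d\}$,
with repetition allowed. It has at most $(2d)^m$ elements, each with at most $m$
nonzero entries. We first show that, with probability at least $1-1/d$,
\begin{equation}\label{eq:finite}
\norm{z}_2^2\le\frac{8K\xi}{n}\norm{Xz}_2^2\quad(z\in\cZ),
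\qquad\quad
\norm{Xe_j}_2^2\le nD\quad(j\in[d]).
\end{equation}

Fix a nonzero $z\in\cZ$. The events
$\{\min_i(z^\top x_i(\tau))^2>\norm{z}_2^2/(2K\xi)\}$, $\tau\in[n]$, are independent.
Each has probability at least $1/2$, by Assumption~\ref{as:x}(c) and a union
bound over the arms. By Hoeffding's inequality, at least $n/4$ of them occur,
except with probability $e^{-n/8}$. The inequality for $z$ then holds whichever
arms were played.

The inequality for $e_j$ is automatic if $D=\xmax^2$. Otherwise
$D=8\vartheta^2\log K$. Let $Y$ be a coordinate of a context and $N$ an independent
standard normal variable. Assumption~\ref{as:x}(b) gives
$\E e^{Y^2/(4\vartheta^2)}=\E e^{NY/(\sqrt2\vartheta)}\le\E e^{N^2/4}=\sqrt2$. By
Markov's inequality,
\[
\pr\bigl(\norm{Xe_j}_2^2>nD\bigr)
\le K^{-2n}\,\E\prod_{\tau=1}^n\sum_{i=1}^K e^{(e_j^\top x_i(\tau))^2/(4\vartheta^2)}
\le\bigl(\sqrt2/K\bigr)^n\le e^{-n/8}.
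\]
So \eqref{eq:finite} fails with probability at most
$((2d)^m+d)e^{-n/8}\le2(2d)^{-m}\le1/d$.

Now fix $X$ satisfying \eqref{eq:finite}. By homogeneity it suffices to prove
\eqref{eq:design} when $\norm{v}_1=1$. Let $w$ equal $\operatorname{sign}(v_j)e_j$
with probability $|v_j|$, and let $z$ be the average of $m$ independent copies of
$w$. Then $z\in\cZ$, $\E z=v$, and
\begin{equation}\label{eq:maurey}
\E\norm{Xz}_2^2=\norm{Xv}_2^2+\frac{\E\norm{Xw}_2^2-\norm{Xv}_2^2}{m}
\le\norm{Xv}_2^2+\frac{nD}{m}.
\end{equation}
By the Cauchy--Schwarz and Jensen inequalities, \eqref{eq:finite} and
\eqref{eq:maurey},
\[
\norm{v_{S^*}}_1^2\le s\norm{v}_2^2\le s\,\E\norm{z}_2^2
\le\rho^2\,\E\norm{Xz}_2^2
\le\rho^2\norm{Xv}_2^2+\frac{8K\xi Ds}{m}.
\]
The last term is at most $1/100$. Taking square roots gives \eqref{eq:design}.
\end{proof}

\subsection{Proof of part (ii)}

Put $t_0=1+16m\log(2d)$. Fix a round $t$ with $t_0\le t\le T$, and let $n=t-1$.
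Since $2\le t\le d$,
\begin{equation}\label{eq:lambda}
4\xmax^2\,t\log d\le\lambda_t^2\le32\xmax^2\,n\log d.
\end{equation}
In particular $\lambda_t\ge\xmax\sqrt n$.

Let $\epsilon=(\epsilon(1),\dots,\epsilon(n))^\top$. The noise $\epsilon(\tau)$ is
independent of everything up to and including the choice of $a_\tau$. Successive
conditioning therefore gives
$\E e^{\theta(X_n^\top\epsilon)_j}\le e^{n\theta^2\sigma^2\xmax^2/2}$ for all
$\theta\in\R$ and $j\in[d]$. By the Chernoff bound,
\[
\pr\bigl(\norm{X_n^\top\epsilon}_\infty>\sigma\bar\lambda_t\bigr)
\le2d\,e^{-\bar\lambda_t^2/(2n\xmax^2)}\le2/t .
\]
Recall that $\bar\lambda_t\le\frac35\lambda_t$. Together with
Proposition~\ref{prop:design}, this shows that the hypotheses of
Theorem~\ref{thm:post} hold except with probability $2/t+1/d$. By
\eqref{eq:lambda}, $2\lambda_t^2\rho^2\le512K\xi\xmax^2s\log d$. Given any such
history, Markov's inequality shows that, with probability at least $1-1/d$,
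\[
\frac{\lambda_t\norm{\tilde\beta_t-\beta^*}_1}{10\sigma}
\le\bigl(1+\alpha s+512K\xi\xmax^2s\bigr)\log d
\le(2\alpha+514)K\xi\xmax^2s\log d .
\]
The second inequality uses $2K\xi\xmax^2\ge1$, which follows from
Assumption~\ref{as:x}(a) and (c) with $u=e_1$. The lower bound in
\eqref{eq:lambda} now gives
\begin{equation}\label{eq:error}
\pr\bigl(2\xmax\norm{\tilde\beta_t-\beta^*}_1>h_t\bigr)\le\frac4t,
\qquad h_t=\frac{G}{\sqrt t},\quad G=10(2\alpha+514)\,\Gamma\sqrt{\log d}.
\end{equation}

\subsection{Proof of part (iii)}

In every round $\Delta(t)\le2\xmax\bmax$. For $t\ge2$, the choice of $a_t$ also
gives
\[
\Delta(t)\le\bigl(x_{a_t^*}(t)-x_{a_t}(t)\bigr)^\top(\beta^*-\tilde\beta_t)
\le2\xmax\norm{\tilde\beta_t-\beta^*}_1 .
\]
Moreover, $\Delta(t)>0$ implies $g_t\le\Delta(t)$. So for $t\ge t_0$, outside the
event in \eqref{eq:error}, we have $\Delta(t)\le h_t\mathbf 1\{g_t\le h_t\}$. Since
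$\Gamma\ge A$, we have $h_t\ge A\sqrt{(\log d)/T}$, and Assumption~\ref{as:beta}
yields, for finite $\omega$,
\[
\E\Delta(t)\le\frac{8\xmax\bmax}{t}+f(t),\qquad
f(t)=\frac{G}{\sqrt t}\,\min\Bigl\{1,\frac{G}{\Delta_*\sqrt t}\Bigr\}^{\omega}.
\]
Summing over the rounds,
\[
\E R(T)\le2\xmax\bmax\,(t_0+4\log T)+\sum_{t=2}^Tf(t).
\]
The first term is $\lesssim\bmax\xmax m\log(2d)$ because $T\le d$. As $f$ is
decreasing,
\[
\sum_{t=2}^Tf(t)\le\int_1^Tf(u)\,du\le
\begin{cases}
\dfrac{2}{1-\omega}\,\dfrac{G^{1+\omega}\,T^{\frac{1-\omega}2}}{\Delta_*^\omega},
&0\le\omega<1,\\[2.5ex]
\dfrac{G^2\log T}{\Delta_*},&\omega=1,\\[2.5ex]
\Bigl(2+\dfrac{2}{\omega-1}\Bigr)\dfrac{G^2}{\Delta_*},&1<\omega<\infty.
\end{cases}
\]
In the first two cases we bound the minimum by its second argument. In the third
we integrate over $(0,\infty)$ and split at $u=(G/\Delta_*)^2$. Finally, the margin
condition with $\omega=\infty$ implies the one with $\omega=2$. In all four cases
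the resulting bound is $\lesssim J_\omega$. \qed

\section{Proof of the posterior contraction result}\label{app:post}

Dividing $\beta$, $\beta^*$, $\epsilon$ and $\br$ by $\sigma$, we may assume that
$\sigma=1$. Write the prior as
$\Pi_\lambda(d\beta)=e^{-\lambda\norm{\beta}_1}\nu(d\beta)$, where
\[
\nu(d\beta)=\sum_{S\subseteq[d]}\pi_d(|S|)\binom{d}{|S|}^{-1}
\Bigl(\frac\lambda2\Bigr)^{|S|}d\beta_S\,\delta_0(d\beta_{S^c}).
\]
With $v=\beta-\beta^*$, the posterior is proportional to $e^{F(\beta)}\nu(d\beta)$,
where
\[
F(\beta)=-\tfrac12\norm{Xv}_2^2+\epsilon^\top Xv
+\lambda\bigl(\norm{\beta^*}_1-\norm{\beta}_1\bigr).
\]
We must bound the ratio of $\int e^{F+\lambda\norm{v}_1/10}\,d\nu$ to
$\int e^F\,d\nu$.

\paragraph{Numerator.}
The triangle inequality on $S^*$ gives
$\norm{\beta^*}_1-\norm{\beta}_1\le2\norm{v_{S^*}}_1-\norm{v}_1$. By
\eqref{eq:noise} and \eqref{eq:design}, for every $\beta\in\R^d$,
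\begin{equation}\label{eq:upper}
F(\beta)\le-\tfrac12\norm{Xv}_2^2+2\lambda\rho\norm{Xv}_2
+\bigl(\tfrac35+\tfrac15-1\bigr)\lambda\norm{v}_1
\le2\lambda^2\rho^2-\tfrac15\lambda\norm{v}_1 .
\end{equation}
On the model $S$, use $\norm{v}_1\ge\norm{v_S}_1$ and
$\frac\lambda2\int_\R e^{-\lambda|y|/10}\,dy=10$. Summing over $S$ gives
\[
\int e^{F+\lambda\norm{v}_1/10}\,d\nu
\le e^{2\lambda^2\rho^2}\int e^{-\lambda\norm{v}_1/10}\,d\nu
\le e^{2\lambda^2\rho^2}\sum_{k=0}^d10^k\pi_d(k).
\]

\paragraph{Denominator.}
Consider the cube of vectors $\beta$ that vanish outside $S^*$ and have
$\norm{v}_\infty\le1/(\lambda s)$. On it, $\lambda\norm{v}_1\le1$ and
$\norm{Xv}_2\le\xmax\sqrt n\,\norm{v}_1\le1$, so $F\ge-\frac12-\frac35-1\ge-3$. Since
$\binom ds\le(ed/s)^s$,
\[
\int e^F\,d\nu\ge e^{-3}\pi_d(s)\binom ds^{-1}
\Bigl(\frac\lambda2\cdot\frac{2}{\lambda s}\Bigr)^s
\ge e^{-3}\pi_d(s)(ed)^{-s}.
\]

\paragraph{Ratio.}
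By \eqref{eq:prior}, $\pi_d(k)\le\pi_d(0)(A_2d^{-A_4})^k$ and
$\pi_d(s)\ge\pi_d(0)(A_1d^{-A_3})^s>0$. The ratio is therefore at most
\[
e^{2\lambda^2\rho^2}\cdot e^3\Bigl(\frac{e\,d^{1+A_3}}{A_1}\Bigr)^s\,
\sum_{k=0}^d\bigl(10A_2d^{-A_4}\bigr)^k .
\]
The sum is at most $2$ when $d^{A_4}\ge20A_2$. Only finitely many $d$ remain, so
for all $d$ it is bounded by a constant depending on $A_2$ and $A_4$. As $d\ge2$
and $s\ge1$, the ratio is at most $d^{\alpha s}e^{2\lambda^2\rho^2}$ for some
$\alpha=\alpha(A_1,\dots,A_4)>0$. This proves Theorem~\ref{thm:post}. \qed

\end{appendices}
\end{document}
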